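# Anchored Implicit Midpoint Gradient Descent: Optimal Convergence at Every Learning Rate for Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast implicit gradient steps can solve bilinear zero-sum games. Let the payoff matrix have norm at most $L$, let an equilibrium lie within distance $R$ of the initial strategies, and for learning rates $\eta_1,\dots,\eta_T$ put $K_T=\sum_t\sqrt{1+\eta_t^2L^2/4}$. We give a variant of the implicit midpoint gradient descent rule of Xue and Bailey for arbitrary closed convex strategy sets. It has bounded orbits and last-iterate residual at most $LR/K_T$ for every schedule. Without constraints, a reweighting of the original iterates achieves $LR/(K_T+1)$ for even $T$. Finally, we prove that no deterministic algorithm built from implicit steps can guarantee less than $LR/(K_T+1)$, even if it chooses its learning rates adaptively and separately for each player.

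## 1 Introduction

In a two-player zero-sum game, whatever one player gains the other loses. Von Neumann's minimax theorem [1] shows that finite games of this kind have equilibria in mixed strategies. Finding one is a bilinear saddle-point problem, and the same problem appears in linear programming and as a model for adversarial training.

Iterative methods for this problem are either explicit or implicit. Explicit methods only evaluate gradients. For unconstrained bilinear games, Yoon and Ryu [2], building on Nemirovsky [3], showed that the best residual obtainable from $T$ gradient evaluations is $LR/(2\lfloor T/2\rfloor+1)$. Implicit methods, such as the proximal point method [4], solve a regularized game in each iteration. With proximal parameter $\eta/2$, Kim's accelerated method [5] has residual $2R/(\eta T)$. This constant is optimal for general monotone operators [6].

Bailey and Piliouras [7] observed that continuous-time learning in zero-sum games is Hamiltonian. Xue and Bailey [8] discretized these dynamics by the implicit midpoint rule and obtained Implicit Midpoint Gradient Descent (IMGD). For unconstrained games and any fixed $\eta>0$, they proved that IMGD has bounded orbits and that the average $\bar x^T$ of its first $T$ iterates satisfies

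$$\|G\bar x^T+c\|\le \frac RT\left(\frac2\eta+L\right),\tag{1}$$

where $Gx+c$ is the stacked gradient. They left the extension to normal-form games open. We remove the restriction to unconstrained games and replace (1) by the optimal bound.

### 1.1 Our Contributions

For learning rates $\eta_1,\eta_2,\dots$, define

$$\kappa_t=\sqrt{1+\frac{\eta_t^2L^2}{4}},\qquad K_T=\sum_{t=1}^T\kappa_t .$$

1. We propose Anchored IMGD (AIMGD). On arbitrary closed convex strategy sets and for every schedule, its last iterate has residual at most $LR/K_T$ (Theorem 1), and its orbits are bounded (Theorem 2).
2. In unconstrained games, an affine combination of the unmodified IMGD iterates has residual at most $LR/K_T$, and at most $LR/(K_T+1)$ when $T$ is even (Theorem 3).
3. Every deterministic algorithm using $T$ implicit steps has residual at least $LR/(K_T+1)$ on some unconstrained game (Theorem 4). Hence Theorem 3 is exactly optimal for every even $T$ and every schedule, and Theorem 1 is optimal up to adding $2$ to its denominator.

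For a constant learning rate, our bound is

$$\frac{R}{T\sqrt{\eta^2/4+1/L^2}} .$$

This improves (1) by a factor of at least $2\sqrt2$, and the factor is unbounded as $\eta L\to0$ or $\eta L\to\infty$. It is also strictly below both $2R/(\eta T)$ and $LR/T$. The gain over the smaller of these two is at most $\sqrt2$, attained at $\eta L=2$, and Theorem 4 shows that the leading constant cannot be lowered further. Table 1 summarizes the comparison.

| Method | Strategy sets | Learning rates | Residual after $T$ steps |
|---|---|---|---|
| IMGD, time-average [8] | Unconstrained | Constant | $(2/\eta+L)R/(T+1)$ |
| Chebyshev method [2, 3] | Unconstrained | Explicit steps | $LR/(2\lfloor T/2\rfloor+1)$ |
| Accelerated proximal point [5] | Convex | Constant | $2R/(\eta T)$ |
| Anchored proximal point [9] | Convex | Arbitrary | $4R/\sum_t\eta_t$ |
| **AIMGD** | **Convex** | **Arbitrary** | $LR/K_T$ |
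| **Reweighted IMGD**, even $T$ | Unconstrained | **Arbitrary** | $LR/(K_T+1)$ |
| **Lower bound** | Unconstrained | **Adaptive** | $LR/(K_T+1)$ |

*Table 1: Guarantees for bilinear zero-sum games, with the results of this paper in bold. AIMGD also takes one explicit single-player step at the start and one at the end.*

### 1.2 Outline of Paper

Section 2 defines the games, the residual and implicit steps, and reviews the closest methods. Section 3 analyzes AIMGD, and Section 4 gives the optimal averaging of IMGD. Section 5 proves the lower bound. Section 6 discusses costs and limitations.

## 2 Preliminaries

### 2.1 Two-Player Zero-Sum Games

Player $i$ chooses $x_i$ from a nonempty closed convex set $X_i\subseteq\mathbb R^{k_i}$. Player 1 maximizes, and player 2 minimizes, $x_1^\top Ax_2+b_1^\top x_1-b_2^\top x_2$. The gradients of the two utilities are the components of

$$v(x)=Gx+c,\qquad G=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix},\qquad c=\begin{pmatrix}b_1\\ b_2\end{pmatrix}.$$

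Write $X=X_1\times X_2$, let $\Pi_i$ be the Euclidean projection onto $X_i$, and let $N_X(x)$ be the normal cone of $X$ at $x$. We call $r$ a *residual vector* at $x\in X$ if $v(x)-r\in N_X(x)$. The *residual* $\operatorname{res}(x)$ is the least norm of such a vector, also known as the tangent residual [10].

The residual vanishes exactly at Nash equilibria. Without constraints it equals $\|Gx+c\|$, the quantity in (1). When $X$ is bounded it controls the duality gap, because

$$\max_{x'\in X}\langle v(x),x'-x\rangle\le \operatorname{res}(x)\operatorname{diam}(X).$$

Since $G$ is skew-symmetric and normal cones are monotone, residual vectors $r,r'$ at $x,x'$ satisfy

$$\langle r-r',x-x'\rangle\le0.\tag{2}$$

Throughout, $x^0\in X$ is the initial point, $x^\star$ is any Nash equilibrium (we assume that one exists), $R\ge\|x^0-x^\star\|$, and $L>0$ satisfies $L\ge\|A\|$. Dividing the payoffs by $L$ and multiplying the learning rates by $L$ leaves the iterates and each $\kappa_t$ unchanged. **In the proofs of Sections 3–5 we therefore take $L=1$.**

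### 2.2 The Role of the Learning Rate

**Definition 1 (Implicit step).** Given a point $y$ and step lengths $\lambda_1,\lambda_2\ge0$, an *implicit step* returns $m$ and $v(m)$, where

$$m_i=\Pi_i\big(y_i+\lambda_iv_i(m)\big),\qquad i=1,2.$$

Its *learning rate* is $\eta=2\sqrt{\lambda_1\lambda_2}$.

If both lengths are positive, $m$ solves a strongly monotone variational inequality, so it exists and is unique. If one length is zero, the two components are computed explicitly, one after the other. Thus $\eta=0$ covers gradient evaluations and alternating gradient steps.

The geometric mean measures how implicit the step is. Without constraints, the step is computed by inverting $I+\frac{\eta^2}4AA^\top$, the same matrix that IMGD inverts [8, Proposition 2]. With constraints and $\eta>0$, substitute $(x_1,x_2)=(ax_1',x_2'/a)$ with $a^4=\lambda_1/\lambda_2$. This leaves $A$ unchanged and makes both lengths equal to $\eta/2$.

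### 2.3 Implicit and Anchored Methods

**Implicit Midpoint Gradient Descent.** For unconstrained games, the rule of [8] with a variable learning rate is

$$x^{t}=x^{t-1}+\eta_t\,v\!\left(\frac{x^{t-1}+x^{t}}2\right).\tag{IMGD}$$

Equivalently, $x^t=2m-x^{t-1}$, where $m$ is the implicit step from $x^{t-1}$ with $\lambda_1=\lambda_2=\eta_t/2$. Simply projecting this update does not extend (1) to normal-form games.

**Proposition 1.** *There is a $3\times3$ normal-form game in which, for every $\eta\ge4$, the rule $x^t=\Pi_X\big(x^{t-1}+\eta v(\frac{x^{t-1}+x^t}2)\big)$ has an orbit whose time-average converges to a point that is not a Nash equilibrium.*

*Proof.* Let both $X_i$ be the simplex, and let

$$A=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},\qquad b_1=b_2=(\tfrac14,0,0)^\top .$$

Each update is an implicit step, so it has a unique solution. When both players play $\frac{e_1+e_2}2$, $\frac{e_2+e_3}2$ or $\frac{e_3+e_1}2$, each has gradient $(-\frac14,\frac12,0)$, $(\frac14,-\frac12,\frac12)$ or $(\frac34,0,-\frac12)$, respectively. A vector projects to $e_j$ if its $j$th entry exceeds the others by at least $1$. Hence for $\eta\ge4$, if both players start at $e_1$, they cycle through $e_1,e_2,e_3$. The average tends to the uniform profile. There each gradient is $(\frac14,0,0)$, so both players gain by deviating. ∎

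**Anchored proximal point methods.** Halpern's iteration [11] pulls each iterate toward the starting point. Its sharp rate is due to Lieder [12] and, in proximal form, to Kim [5]. Park and Ryu [6] proved the matching lower bound. Jia, Shehu and Yao [13] identified a skew-symmetric extremal instance, whose norm is unbounded as $T$ grows. These lower bounds therefore do not apply when $\|A\|\le L$. Jiang and Yoon [9] treated variable step sizes.

**Primal-dual methods.** The explicit method of Chambolle and Pock [14] is a proximal point method in a metric that depends on $A$ [15]. It can therefore be anchored [5, 16]. Chen et al. [17] proved that a related anchored method is exactly optimal among linear-span schemes built from the linearized ADMM map. Our lower bound fixes no map and makes no span assumption.

## 3 Anchored Implicit Midpoint Gradient Descent

The rule divides the learning rate unevenly between the players, using the lengths $(\kappa_t-1)/L$ and $(\kappa_t+1)/L$. Their product is $\eta_t^2/4$, so the step has learning rate $\eta_t$. Their arithmetic mean $\kappa_t/L$ exceeds $\eta_t/2$, and it is this mean that determines the progress made.

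Player 2 opens with an explicit half step,

$$z^0=\Big(x_1^0,\ \Pi_2\big(x_2^0+\tfrac1Lv_2(x^0)\big)\Big).$$

For $t\ge1$, set

$$\begin{aligned}
m_1^t&=\Pi_1\Big(z_1^{t-1}+\tfrac1Lv_1(z^{t-1})+\tfrac{\kappa_t-1}Lv_1(m^t)\Big),\\
m_2^t&=\Pi_2\Big(z_2^{t-1}-\tfrac1Lv_2(z^{t-1})+\tfrac{\kappa_t+1}Lv_2(m^t)\Big),\\
d^t&=(m^t-z^{t-1})/\kappa_t,\\
z^t&=\frac{\kappa_{t+1}}{K_{t+1}}z^0+\frac{K_t}{K_{t+1}}\big(m^t+\kappa_{t+1}d^t\big).
\end{aligned}\tag{AIMGD}$$

The strategies at time $t$ are obtained by a closing half step of player 1,

$$x^t=\Big(\Pi_1\big(m_1^t+\tfrac1Lv_1(m^t)\big),\ m_2^t\Big).$$

The opening half step is an implicit step with learning rate $0$. Each $z^t$ is an affine combination of $z^0,m^1,\dots,m^t$, so $v(z^t)$ is already known. The closing half step also needs no new gradient.

For constant $\eta$, the point $m^t+\kappa_{t+1}d^t$ is the reflection $2m^t-z^{t-1}$. Letting $L\to\infty$ and removing the anchor then recovers IMGD in unconstrained games. The formula for $z^t$ has the form of the extrapolation in [9], and the two half steps are modeled on the Störmer–Verlet scheme [18].

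### 3.1 The Energy of AIMGD

We measure distances in the primal-dual metric of [15]. With $L=1$, let

$$M=\begin{pmatrix}I&A\\A^\top&I\end{pmatrix},\qquad \langle u,u'\rangle_M=u^\top Mu' .$$

We have $\|u\|_M^2=\|u_1+Au_2\|^2+\|u_2\|^2-\|Au_2\|^2$, and a similar identity holds with the players exchanged. Hence $M$ is positive semidefinite and

$$\|(Mu)_i\|\le\|u\|_M,\qquad i=1,2.\tag{3}$$

**Proposition 2.** *The vector $r^t=Md^t$ is a residual vector at $m^t$.*

*Proof.* Subtract $m_i^t$ from the argument of $\Pi_i$ in (AIMGD). The result lies in $N_{X_i}(m_i^t)$. For $i=1$ and $i=2$ it equals, respectively,

$$\kappa_tv_1(m^t)-(m_1^t-z_1^{t-1})-A(m_2^t-z_2^{t-1}),$$
$$\kappa_tv_2(m^t)-(m_2^t-z_2^{t-1})-A^\top(m_1^t-z_1^{t-1}).$$

These are the two components of $\kappa_t\big(v(m^t)-Md^t\big)$. ∎

Passing between $\|\cdot\|_M$ and the Euclidean norm through $\|M\|\le2$ would lose a factor $\sqrt2$ at each end. The half steps remove both losses.

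**Lemma 1.** *We have $\|z^0-x^\star\|_M\le\|x^0-x^\star\|$, and $\operatorname{res}(x^t)\le\|d^t\|_M$ for all $t\ge1$.*

*Proof.* Let $\delta=x^0-x^\star$ and $e=z_2^0-x_2^\star$. Since $x_2^\star=\Pi_2(x_2^\star+v_2(x^\star))$ and projections are firmly nonexpansive, $\|e\|^2\le\langle\delta_2-A^\top\delta_1,e\rangle$. Therefore

$$\|z^0-x^\star\|_M^2=\|\delta_1\|^2+\|e\|^2+2\langle A^\top\delta_1,e\rangle\le\|\delta_1\|^2-\|e\|^2+2\langle\delta_2,e\rangle\le\|\delta\|^2 .$$

For the second claim, drop the superscript $t$ and now let $e=x_1-m_1$. Then

$$v_1(x)-e=v_1(m)-e\in N_{X_1}(x_1),\qquad v_2(x)=v_2(m)-A^\top e.$$

By Proposition 2, $(e,\ r_2-A^\top e)$ is a residual vector at $x$. Monotonicity of $N_{X_1}$ at $x_1$ and $m_1$ gives $\|e\|^2\le\langle r_1,e\rangle$. Applying (3) to $u=d-(e,0)$ yields

$$\|r_2-A^\top e\|^2\le\|u\|_M^2=\|d\|_M^2-2\langle r_1,e\rangle+\|e\|^2\le\|d\|_M^2-\|e\|^2 .$$

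So this residual vector has norm at most $\|d\|_M$. ∎

### 3.2 Convergence

**Theorem 1.** *For all closed convex strategy sets, all learning rates and all $T\ge1$, AIMGD satisfies*

$$\operatorname{res}(x^T)\le\frac{L\,\|x^0-x^\star\|}{K_T}.$$

*Proof.* We use a two-term potential of the kind that is standard for anchored methods [2, 6, 9]:

$$V_t=K_t\|d^t\|_M^2-\langle d^t,m^t-z^0\rangle_M .$$

Since $m^1-z^0=\kappa_1d^1$, we have $V_1=0$. Translate so that $z^0=0$. Write $m,d,K$ for the values at time $t$, write $m',d',K'$ for those at time $t+1$, and let $\kappa=K'-K$. The update gives

$$m'=\frac K{K'}(m+\kappa d)+\kappa d',\qquad \frac{m'-m}\kappa=d'+\frac{Kd-m}{K'} .$$

The first identity shows that

$$V_{t+1}=K\|d'\|_M^2-\frac K{K'}\langle d',m+\kappa d\rangle_M .$$

The second shows that

$$\frac K\kappa\langle d'-d,m'-m\rangle_M=K\|d'\|_M^2-\frac K{K'}\langle d',m+\kappa d\rangle_M-\frac K{K'}V_t=V_{t+1}-\frac K{K'}V_t.$$

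The left side is nonpositive by Proposition 2 and (2). Hence $V_t\le0$ for all $t$.

Since $0$ is a residual vector at $x^\star$, (2) also gives $\langle d^t,m^t-x^\star\rangle_M\le0$. Adding this to $V_t\le0$,

$$K_t\|d^t\|_M^2\le\langle d^t,x^\star-z^0\rangle_M.\tag{4}$$

By Cauchy–Schwarz, $\|d^T\|_M\le\|z^0-x^\star\|_M/K_T$, and Lemma 1 completes the proof. ∎

In a normal-form game started from the uniform strategies, we may take $R=\sqrt2$, and $\operatorname{diam}(X)\le2$. The duality gap of $x^T$ is therefore at most $2\sqrt2L/K_T$, with no assumption on the support of the equilibrium.

### 3.3 Bounded Orbits

**Theorem 2.** *For all learning rates, every Nash equilibrium $x^\star$ and all $t\ge1$, AIMGD satisfies $\|x_i^t-x_i^\star\|\le\|x^0-x^\star\|$ for $i=1,2$.*

*Proof.* Let $R=\|x^0-x^\star\|$. We first show by induction that $\|z^t-x^\star\|_M\le R$. The case $t=0$ is in Lemma 1. Assume the bound at time $t-1$, and let $\delta=m^t-x^\star$. Since $z^{t-1}-x^\star=\delta-\kappa_td^t$, $\langle d^t,\delta\rangle_M\le0$ and $\kappa_t\ge1$,

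$$\|\delta\|_M^2+\|d^t\|_M^2\le R^2.\tag{5}$$

Expanding the square and using (4) gives $\|z^0-x^\star+K_td^t\|_M\le R$. The vector $z^t-x^\star$ is a convex combination of $z^0-x^\star+K_td^t$ and $\delta$, which closes the induction.

For player 1, nonexpansiveness of $\Pi_1$, (3) and (5) give $\|x_1^t-x_1^\star\|\le\|\delta_1+A\delta_2\|\le R$.

For player 2, monotonicity of $N_{X_1}$ at $m_1^t$ and $x_1^\star$ gives $\langle A\delta_2,\delta_1\rangle\ge\langle r_1^t,\delta_1\rangle$. Hence, by (3) and (5),

$$\|x_2^t-x_2^\star\|^2=\|\delta\|_M^2-\|\delta_1\|^2-2\langle A\delta_2,\delta_1\rangle\le\|\delta\|_M^2+\|r_1^t\|^2\le R^2 .\qquad∎$$

## 4 Optimal Averaging in Unconstrained Games

Without constraints, the optimal rate requires no change to the dynamics of [8]. The iterates keep their exact distance to every equilibrium, and only the averaging weights change. The weights come from the classical Chebyshev–Markov rational functions (see [19]) and may be negative.

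**Theorem 3.** *Let $x^0,\dots,x^T$ be generated by (IMGD) with $\eta_1,\dots,\eta_T>0$. Let $K=K_T+1$ if $T$ is even and $K=K_T$ if $T$ is odd. There are real weights $a_0,\dots,a_T$, summing to $1$ and depending only on $\eta_1L,\dots,\eta_TL$, such that $\hat x=\sum_ta_tx^t$ satisfies*

$$\|G\hat x+c\|\le\frac{L\,\|x^0-x^\star\|}{K}.$$

*Proof.* Define

$$\Phi_t(\zeta)=\prod_{j=1}^t\frac{1+\eta_j\zeta/2}{1-\eta_j\zeta/2},\qquad q(\zeta)=\prod_{j=1}^T(1-\eta_j\zeta/2).$$

Then $x^t-x^\star=\Phi_t(G)(x^0-x^\star)$. At $2/\eta_t$, the function $\Phi_t$ has a pole of higher order than any of $\Phi_0,\dots,\Phi_{t-1}$. So $\Phi_0,\dots,\Phi_T$ are linearly independent, and they form a basis of the real space $\{p/q:\deg p\le T\}$.

Put $\kappa_0=1$. Let $\mathcal T=\{0,\dots,T\}$ if $T$ is even and $\mathcal T=\{1,\dots,T\}$ if $T$ is odd. For $\omega\in[-1,1]$, define

$$Q(\omega)=\operatorname{Im}\prod_{t\in\mathcal T}\Big(\sqrt{1-\omega^2}+\mathrm i\kappa_t\omega\Big).$$

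Since $|\mathcal T|$ is odd, every term of the imaginary part contains an even power of the square root. Thus $Q$ is an odd real polynomial of degree at most $T+1$, and $Q'(0)=\sum_{t\in\mathcal T}\kappa_t=K$. Moreover,

$$|Q(\omega)|\le\prod_{t\in\mathcal T}\sqrt{1+(\kappa_t^2-1)\omega^2}=|q(\mathrm i\omega)| .$$

Let $p$ be the even real polynomial with $p(\mathrm i\omega)=Q(\omega)/(K\omega)$, and write $p/q=\sum_ta_t\Phi_t$. Evaluating at $0$ gives $\sum_ta_t=1$, so

$$G\hat x+c=G\,p(G)\,q(G)^{-1}(x^0-x^\star).$$

The matrix $G$ is normal, with eigenvalues $\mathrm i\omega$ where $|\omega|\le1$. Hence the norm of $Gp(G)q(G)^{-1}$ is at most $\max_{|\omega|\le1}|Q(\omega)|/(K|q(\mathrm i\omega)|)\le1/K$. ∎

Knowledge of $L$ can be avoided. As in Anderson's method [20], choose weights summing to $1$ that minimize $\|\sum_ta_tv(x^t)\|$. The resulting point does at least as well as Theorem 3 with $L=\|A\|$.

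The equilibrium selection result of [8] also carries over. Let $P(x^0)$ be the equilibrium closest to $x^0$, and let $\sigma$ be the least positive singular value of $A\neq0$. Both $\hat x$ and $P(x^0)$ lie in $x^0+\operatorname{range}(G)$, so $\|\hat x-P(x^0)\|\le\|G\hat x+c\|/\sigma$. Since $K_T\ge T$, we get $\hat x\to P(x^0)$ for every schedule, including summable ones.

## 5 A Matching Lower Bound and Ladder Games

An *algorithm* knows $X$ and $x^0$, but learns about $A,b_1,b_2$ only through implicit steps. It chooses each query $(y,\lambda_1,\lambda_2)$, and its output $\hat x$, as an arbitrary deterministic function of the earlier answers.

**Theorem 4.** *Fix $L,\tau>0$, dimensions $k_1,k_2\ge2T+3$, and an algorithm that takes $T$ implicit steps. There is an unconstrained game with $\|A\|\le L$ and a Nash equilibrium $x^\star$ such that*

$$\|x^0-x^\star\|\le\tau\sqrt{K_T+1},\qquad\|G\hat x+c\|\ge\frac{L\tau}{\sqrt{K_T+1}},$$

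*where $K_T$ is computed from the learning rates that the algorithm uses on this game. In particular, $\|G\hat x+c\|\ge L\|x^0-x^\star\|/(K_T+1)$.*

**Corollary 1.** *Fix $L,R,\eta_1,\dots,\eta_T>0$, all known to the algorithm. Consider games of any dimension with $\|A\|\le L$ and an equilibrium within distance $R$ of $x^0$.*

1. *Over unconstrained games, the best worst-case residual achievable by $T$ steps with learning rates at most $\eta_1,\dots,\eta_T$ equals $LR/(K_T+1)$ if $T$ is even. If $T$ is odd, it lies between $LR/(K_T+1)$ and $LR/K_T$.*
2. *Over games on closed convex sets, with one additional initial step of learning rate $0$, it lies between $LR/(K_T+2)$ and $LR/K_T$.*

The upper bounds in the corollary are Theorems 3 and 1. The lower bounds follow from Theorem 4 with $\tau=R/\sqrt{K_T+1}$, and with $T+1$ steps and $\tau=R/\sqrt{K_T+2}$, respectively.

We prove Theorem 4 with a resisting oracle [21]. The usual tridiagonal instance does not suffice, because one implicit step reaches all of its coordinates. We instead choose the entries of the game in response to the queries, so that each step reveals only one new coordinate per player. Section 5.1 introduces the matrices, and Section 5.2 turns them into games. Section 5.3 answers a single query, and Section 5.4 completes the proof.

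### 5.1 Ladders

Let $n=T+1$. For $u=(u_1,u_2)\in\mathbb R^n\times\mathbb R^n$, call $u[j]=(u_1[j],u_2[j])\in\mathbb R^2$ its $j$th *rung*. Let $P_j$ be the orthogonal projection onto rung $j$, and write

$$S=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\mathbf 1=\begin{pmatrix}1\\1\end{pmatrix}.$$

A *ladder* is a sequence of real matrices $D_j=\operatorname{diag}(\alpha_j,\beta_j)$ and $E_j=\operatorname{diag}(\bar\alpha_j,\bar\beta_j)$, for $1\le j\le n$, such that

$$D_j^2+E_j^2=I,\qquad\rho_j:=\alpha_j\beta_j\in[0,1),\qquad D_n=0,\quad E_n=I .$$

Its *length* is $\ell=\sum_{j=1}^n\frac{1+\rho_j}{1-\rho_j}$. Given $u$ and $\xi^0\in\mathbb R^2$, define for $j=1,\dots,n$

$$o[j]=D_jSu[j]+E_j\xi^{j-1},\qquad\xi^j=E_jSu[j]-D_j\xi^{j-1}.\tag{6}$$

Each map $(u[j],\xi^{j-1})\mapsto(o[j],\xi^j)$ is orthogonal. Such cascades are familiar from normalized lattice filters [22].

Define matrices $W$ and $C$ by $o=Wu+C\xi^0$. The matrix $W$ is block lower triangular in the rungs, with diagonal blocks $D_jS$. The component $o_1$ depends only on $u_2$ and $\xi_1^0$, and $o_2$ depends only on $u_1$ and $\xi_2^0$. Since $\xi^n=Su[n]$, summing the squares of the first components in (6) gives

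$$\|o_1\|^2+u_2[n]^2=\|u_2\|^2+(\xi_1^0)^2.\tag{7}$$

The same identity holds with the players exchanged. Adding the two gives the first three of the following identities:

$$W^\top W=I-P_n,\qquad C^\top C=I,\qquad C^\top W=0,\qquad WW^\top=I-CC^\top.\tag{8}$$

For the fourth, note that $WW^\top$ and $CC^\top$ are orthogonal projections onto orthogonal subspaces of dimensions $2n-2$ and $2$.

The next lemma produces two vectors. The vector $z$ will be the equilibrium, and $w$ will certify that the residual is large.

**Lemma 2.** *There are vectors $w,z$, a sign $\epsilon$, and reals $s,\bar s$ with $s^2+\bar s^2=1$, such that $w[n]=(s,\epsilon s)$, $z[n]=(-\epsilon\bar s,\bar s)$, and*

$$\begin{aligned}
(W-W^\top)w&=P_nz,&\quad C^\top w&=\mathbf 1,&\quad\|w\|^2&=\ell+s^2,\\
(W-W^\top)z&=P_nw-C\mathbf 1,&C^\top z&=0,&\|z\|^2&=\ell-s^2 .
\end{aligned}$$

*Proof.* Since $\det(I-D_jS)=1-\rho_j>0$, the equation $u=Wu+C\xi^0$ has a unique solution for each $\xi^0$. By (8), this solution satisfies $W^\top u=u-P_nu$, and hence

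$$(W-W^\top)u=P_nu-C\xi^0,\qquad C^\top u=\xi^0.\tag{9}$$

Let $f$ and $f'$ be the solutions for $\xi^0=(1,0)$ and $\xi^0=(0,1)$. Set $w=(f_1,f_2')$ and $z=(f_1',f_2)$. The matrix $W-W^\top$ exchanges the players, while $C$ does not mix them. Reading (9) one player at a time therefore gives the four linear identities.

For these solutions we have $o=u$ in (6), so $\|\xi^j\|=\|\xi^{j-1}\|$. Thus each map $\xi^0\mapsto\xi^j$ is orthogonal. As $u[n]=\xi^{n-1}$, the vectors $f[n]$ and $f'[n]$ are orthonormal. Writing $f[n]=(s,\bar s)$ and $f'[n]=\epsilon(-\bar s,s)$ gives the stated values of $w[n]$ and $z[n]$.

It remains to compute the norms. By (6),

$$u[j]=(I-D_jS)^{-1}E_j\xi^{j-1}=\frac1{1-\rho_j}\begin{pmatrix}\bar\alpha_j&\alpha_j\bar\beta_j\\ \beta_j\bar\alpha_j&\bar\beta_j\end{pmatrix}\xi^{j-1}.$$

Since $\xi^0\mapsto\xi^{j-1}$ is orthogonal, $\|f[j]\|^2+\|f'[j]\|^2$ is the squared Frobenius norm of $(I-D_jS)^{-1}E_j$. This equals

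$$\frac{(1+\beta_j^2)(1-\alpha_j^2)+(1+\alpha_j^2)(1-\beta_j^2)}{(1-\rho_j)^2}=2\,\frac{1+\rho_j}{1-\rho_j}.$$

So $\|w\|^2+\|z\|^2=2\ell$. Finally, (7) gives $\|f_1\|^2-\|f_2\|^2=1-\bar s^2=s^2$ and $\|f_2'\|^2-\|f_1'\|^2=s^2$. Hence $\|w\|^2-\|z\|^2=2s^2$. ∎

### 5.2 The Game of a Ladder

Add a rung $n+1$. Extend $W$, $C$ and $w$ by zeros, and set $z[n+1]=(-\epsilon s,s)$. Let $F$ act on coordinates $n,n+1$ of one player by

$$F=-s\begin{pmatrix}\bar s&s\\s&-\bar s\end{pmatrix},$$

and by zero on the other coordinates. Define $Ju=(Fu_2,-Fu_1)$. Then $J$ is skew-symmetric and $\|J\|\le1$. Since $F$ maps $(\bar s,s)$ to $(-s,0)$, we have $Jz=-P_nw$. Now put

$$B=\tfrac12(W-W^\top+J),\qquad H=I-\tfrac12CC^\top-\tfrac12P_{n+1},\qquad\varphi(u)=H^{-1}\big(Bu+\tfrac12C\mathbf 1\big).$$

The matrix $H\succeq\frac12I$ does not mix the players, so it gives each player an inner product. The matrix $B$ is skew-symmetric and exchanges the players. Thus $\varphi$ is the stacked gradient, in these inner products, of a bilinear zero-sum game.

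**Lemma 3.** *In the $H$-norm, the payoff operator of this game has norm at most $1$. The point $z$ is an equilibrium with $\|z\|_H^2=\ell$. Every $u$ supported on rungs $1,\dots,T$ satisfies $\|\varphi(u)\|_H\ge1/\sqrt\ell$.*

*Proof.* Let $P=P_n+P_{n+1}$. Applying (8) on the first $n$ rungs gives $2H=W^\top W+WW^\top+P$. Since $W=WW^\top W$, we have $|\langle u',Wu\rangle|\le\|W^\top u'\|\|Wu\|$. By Cauchy–Schwarz,

$$2|\langle u',Bu\rangle|\le\|W^\top u'\|\|Wu\|+\|Wu'\|\|W^\top u\|+\|Pu'\|\|Pu\|\le2\|u'\|_H\|u\|_H .$$

This proves the norm bound.

Lemma 2 and $Jz=-P_nw$ give $\varphi(z)=0$. Lemma 2 also gives

$$\|z\|_H^2=(\ell-s^2)+s^2=\ell,\qquad\|w\|_H^2=\ell+s^2-1\le\ell .$$

If $u$ is supported on rungs $1,\dots,T$, then $Ju=0$ and $P_nu=0$. Therefore

$$\langle\varphi(u),w\rangle_H=-\tfrac12\langle u,P_nz\rangle+\tfrac12\langle\mathbf 1,C^\top w\rangle=1 ,$$

and the last claim follows from Cauchy–Schwarz. ∎

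### 5.3 Answering One Implicit Step

**Lemma 4.** *Let $t\le T$, and suppose that $(D_j,E_j)$ are fixed for $j<t$. Let $y$ be supported on rungs $1,\dots,t-1$. Let $\Lambda$ multiply the coordinates of player $i$ by $\lambda_i\ge0$, and put $\kappa=\sqrt{1+\lambda_1\lambda_2}$. Then there are $(D_t,E_t)$ with $\frac{1+\rho_t}{1-\rho_t}\le\kappa$, and a vector $g$ supported on rungs $1,\dots,t$, such that*

$$g=\varphi(y+\Lambda g)$$

*for every completion of the ladder.*

*Proof.* For $g$ supported on the first $t$ rungs, put $m=y+\Lambda g$. Then $Jm=0$, and the desired equation reads

$$2g+W^\top m=Wm+C\xi^0,\qquad\xi^0=\mathbf 1+C^\top g.\tag{10}$$

The right side of the first equation is the output of (6) with input $m$.

By (6), the blocks $W_{tj}$ with $j<t$ and the $t$th block of $C$ each equal $E_t$ times a matrix determined by the earlier rungs. Also $E_tm[t]=\Lambda E_tg[t]$. Consequently, rungs $1,\dots,t-1$ of (10), and the vectors $\xi^0,\dots,\xi^{t-1}$, depend on $(D_t,E_t,g[t])$ **only through the product $E_tg[t]$**. We first determine this product and then factor it.

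*Step 1: the product.* Provisionally take $D_t=0$ and $E_t=I$. Rung $t$ of (10) is then $2g[t]=\xi^{t-1}$. Replace it by $(\kappa+1)g[t]=\xi^{t-1}$, and keep the earlier rungs. This is a square linear system in $g[1],\dots,g[t]$, whose homogeneous version is

$$\big(2H+(\kappa-1)P_t\big)g=(W-W^\top)\Lambda g\qquad\text{on rungs }1,\dots,t .$$

Take the inner product with $\Lambda g$. The right side contributes zero by skew-symmetry. The matrix on the left is positive definite and does not mix the players, so $\Lambda g=0$. Taking the inner product with $g$ then gives $g=0$.

The system therefore has a unique solution. Keep its rungs $g[1],\dots,g[t-1]$, and call its last rung $\hat g$. Thus $\xi^{t-1}=(\kappa+1)\hat g$.

*Step 2: the factorization.* Let $\theta_i=\lambda_i/(\kappa+1)$, so that $\theta_1\theta_2=\frac{\kappa-1}{\kappa+1}<1$. There are then $\gamma_1,\gamma_2\ge0$ with

$$\gamma_1^2=\hat g_1^2+\theta_2^2\gamma_2^2,\qquad\gamma_2^2=\hat g_2^2+\theta_1^2\gamma_1^2 .$$

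Choose unit vectors $(\alpha_t,\bar\alpha_t)$ and $(\beta_t,\bar\beta_t)$ such that

$$\gamma_1(\alpha_t,\bar\alpha_t)=(\theta_2\gamma_2,\hat g_1),\qquad\gamma_2(\beta_t,\bar\beta_t)=(\theta_1\gamma_1,\hat g_2),$$

taking $(0,1)$ whenever the corresponding $\gamma_i$ is zero. Then $\rho_t\in\{0,\theta_1\theta_2\}$, so $\frac{1+\rho_t}{1-\rho_t}\in\{1,\kappa\}$. Set $g[t]=\gamma=(\gamma_1,\gamma_2)$. By construction,

$$E_t\gamma=\hat g,\qquad S\Lambda\gamma=(\kappa+1)D_t\gamma.\tag{11}$$

*Step 3: verification.* By the first identity in (11), rungs $1,\dots,t-1$ of (10) still hold, and $\xi^{t-1}=(\kappa+1)E_t\gamma$. On rung $t$, the left side of (10) is

$$2\gamma+S\Lambda D_t\gamma=2\gamma+\frac{S\Lambda S\Lambda\gamma}{\kappa+1}=2\gamma+\frac{\lambda_1\lambda_2}{\kappa+1}\gamma=(\kappa+1)\gamma .$$

The right side is

$$D_tS\Lambda\gamma+E_t\xi^{t-1}=(\kappa+1)(D_t^2+E_t^2)\gamma=(\kappa+1)\gamma .$$

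Finally,

$$\xi^t=E_tS\Lambda\gamma-D_t\xi^{t-1}=(\kappa+1)(E_tD_t-D_tE_t)\gamma=0 .$$

Since $m$ and $g$ vanish beyond rung $t$, both sides of (10) vanish there, however the ladder is completed. ∎

### 5.4 Answering Arbitrary Queries

*Proof of Theorem 4.* The substitution $x=x^0+\tau x'$, $v(x)=L\tau v'(x')$, $\lambda_i'=L\lambda_i$ maps implicit steps to implicit steps. We may therefore assume $x^0=0$ and $L=\tau=1$.

We build a ladder one rung at a time. Alongside it we build linear isometries $\iota_i$ from the ladder coordinates of player $i$, with the inner product given by $H$, into $\mathbb R^{k_i}$. Write $\iota=(\iota_1,\iota_2)$. The restriction of $H$ to the first $t$ rungs depends only on $(D_j,E_j)_{j\le t}$. Once rung $t$ is fixed, Gram–Schmidt therefore extends $\iota_i$ to it, using any unit vector orthogonal to the current image.

Suppose that $t-1$ queries have been answered. Write the next query point as $\iota y+y^\perp$, where $y$ is supported on the first $t-1$ rungs and $y^\perp$ is orthogonal to the current image of $\iota$. Lemma 4 gives rung $t$ and a vector $g$. Extend each $\iota_i$ using a unit vector that is also orthogonal to every $y_i^\perp$ seen so far. Answer with the point $\iota(y+\Lambda g)+y^\perp$ and the gradient $\iota g$.

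After $T$ queries, decompose the output in the same way as $\hat x=\iota u+u^\perp$, with $u$ supported on the first $T$ rungs. Extend $\iota_i$ to rungs $n$ and $n+1$, keeping its image orthogonal to $u_i^\perp$ and to every $y_i^\perp$. Each player needs at most $(T+2)+(T+1)=2T+3$ dimensions.

Define the game by

$$v(\iota u'+p)=\iota\varphi(u')\qquad\text{for all }u'\text{ and all }p\perp\operatorname{range}(\iota).$$

By Lemma 3, this is a bilinear zero-sum game with $\|A\|\le1$. By Lemma 4, every answer given was the correct implicit step in this game, so the algorithm does output $\hat x$ on it. The ladder has length $\ell\le K_T+1$. By Lemma 3, $x^\star=\iota z$ is an equilibrium with $\|x^\star\|=\sqrt\ell$, and

$$\|v(\hat x)\|=\|\varphi(u)\|_H\ge\frac1{\sqrt\ell}.\qquad∎$$

## 6 Discussion

### 6.1 Computational Costs

Our bounds count exact implicit steps. In an unconstrained game with constant $\eta$, AIMGD needs the same one-time inverse as IMGD. With constraints, each step is a strongly monotone subproblem, as in the proximal point method, and its cost depends on the strategy sets.

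Corollary 1 quantifies what this cost buys. In the worst case, one implicit step with learning rate $\eta$ is worth $\sqrt{1+\eta^2L^2/4}$ explicit steps, whether those are simultaneous or alternating.

### 6.2 Scope of the Results

AIMGD uses an upper bound $L$ on $\|A\|$. Any upper bound is admissible, and the guarantee $LR/K_T$ is always below $2R/\sum_t\eta_t$. The rule gives up exact conservation of distance in exchange for a last-iterate guarantee. The unconstrained method of Section 4 keeps exact conservation, and its least-squares version does not need $L$.

The lower bound concerns deterministic algorithms in dimension at least $2T+3$, and we make no claim about randomized algorithms. For odd $T$, and for constrained games, Corollary 1 leaves a gap of $1$ and $2$ in the denominator, respectively.

## 7 Conclusion

The worst-case residual of implicit gradient methods in bilinear zero-sum games is governed by $K_T=\sum_t\sqrt{1+\eta_t^2L^2/4}$. AIMGD attains $LR/K_T$ with bounded orbits on all closed convex strategy sets, which extends the convergence theorem of Xue and Bailey to normal-form games and to arbitrary schedules. In their unconstrained setting, reweighted IMGD is exactly minimax optimal after every even number of steps.
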